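# Maximum Likelihood Estimation Is Equivalent to Crude MAP Estimation and Crude Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tosh and Dasgupta (2019) reduced maximum-likelihood (ML) estimation to highly accurate maximum-a-posteriori (MAP) estimation and posterior sampling, under a promise on the instance. We show that the Bayesian algorithms may instead err by a factor of $\exp(n^{1-\gamma})$ on $n$ observations. For models with analytic likelihoods, we remove the promise and determine exactly which priors admit the reduction to sampling. We then prove a converse. For such models in dimension $D$, under priors such as the uniform or the Dirichlet, solutions to the three tasks can be converted into one another on the same data set. The error grows by a factor of $1+\eta$, plus $\tilde O(D)$ nats, and the order of this overhead is optimal. As applications, learning a model with three topics is NP-hard even with error linear in $n$, and when the number of topics is part of the input, posterior sampling is NP-hard on corpora drawn from the model.

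**Keywords:** Reductions, posterior sampling, hardness of approximation

## 1. Introduction

Given a model, a prior and some data, one may ask for the parameter of highest likelihood, for the mode of the posterior, or for a draw from the posterior. Tosh and Dasgupta (2019, Theorems 3 and 6) gave general reductions from the first task to the other two.

Those reductions leave four questions open.

- They rely on a promise that the ML solution lies in a region where the log-likelihood is Lipschitz. Is the promise needed?
- They call for inverse-polynomial accuracy. Would a rough approximation of the posterior, such as a variational one, be easier to compute?
- They replicate the data. Can the tasks be compared on the data actually observed?
- They go in one direction. How much Bayesian computation does an ML algorithm provide?

We answer these questions for *analytic* models. This class contains topic models, hidden Markov models and other models whose likelihoods are polynomials, as well as mixtures of spherical Gaussians with a variance floor.

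### 1.1. Numerical precision

Since parameters are continuous and outputs are finite strings, each task must be approximate. For ML and MAP estimation we use the additive error in the logarithm of the objective. For sampling we use the following deliberately weak notion.

**Definition 1** *A distribution $\mu$ is a $(\Delta,\delta,r)$-approximation of $\nu$ if, for every Borel set $S$,*
$$\mu(S)\le e^{\Delta}\nu(S^r)+\delta .$$
*Here $S^r$ is the set of parameters at distance less than $r$ from $S$, and $S^0=S$.*

This combines the Prokhorov distance with the approximate max-divergence of Dwork et al. (2010). The usual guarantees imply it:

- Total variation distance $\delta$ gives a $(0,\delta,0)$-approximation.
- Wasserstein distance $\mathcal W_t\le\delta r$, with $t\ge1$, gives a $(0,\delta,r)$-approximation, by Markov's inequality.
- $\mathrm{KL}(\mu\|\nu)\le\Delta$ gives a $((\Delta+1)/\delta,\delta,0)$-approximation, because $\mathbb E_\mu(\log d\mu/d\nu)_+\le\Delta+1$.

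Rounding a draw from a $(\Delta,\delta,0)$-approximation by less than $r$ yields a $(\Delta,\delta,r)$-approximation.

### 1.2. Overview of results

We call an algorithm *crude* if its error on $n$ observations may grow like $n^{1-\gamma}$, for a fixed $\gamma>0$.

Section 3 shows that crude algorithms suffice for ML estimation, under conditions implied by those of Tosh and Dasgupta (Theorem 5). For analytic models, the conditions hold on every instance once the prior is *thick*, meaning that it gives no ball superexponentially small mass. Thickness is also necessary: for any other prior, the reduction to sampling fails for some analytic model (Theorem 7).

Section 4 contains the main result (Theorem 11), which concerns bounded parameter spaces. A single random perturbation, which never reads the observations, converts solutions among the three tasks. Under uniform or Dirichlet priors, it follows that sampling at any error level between $\tilde O(D)$ and the crude one is equivalent to ML estimation (Corollary 12). The overhead of the conversion is optimal up to a constant factor (Proposition 13).

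Section 5 treats topic models. With $K\ge3$ topics and two-word documents, the best error attainable in polynomial time is $\Theta(n)$ for all three tasks unless NP = RP (Theorem 14). In particular, the exponent $1-\gamma$ above cannot be raised to $1$. When $K$ is part of the input, crude sampling remains hard on corpora generated by the model (Theorem 15).

### 1.3. Methodology

The promise of Tosh and Dasgupta keeps the reduction away from the zeros of the likelihood, where its logarithm has no Lipschitz bound. We use two facts that hold in spite of these zeros.

First, an analytic likelihood is Lipschitz relative to its own maximum. Its highest peak therefore has inverse-polynomial width wherever it lies. This is enough to run the duplication argument of Tosh and Dasgupta on every instance.

Second, the number of complex zeros near a point is bounded in terms of that point's suboptimality in log-likelihood. A short random step loses only a constant per zero in expectation. Hence even a poor solution is surrounded by a large volume of solutions that are almost as good. This gives the converse, and it also repairs the damage caused by rounding a sample.

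### 1.4. Related work, including connections with statistics and analysis

The closest work is that of Tosh and Dasgupta (2019), whose framework we adopt. Replicating data is also a practical technique, known as data cloning (Lele et al., 2007). Reductions from optimization to low-temperature sampling, under Lipschitz or smoothness assumptions, appear in Raginsky et al. (2017), Talwar (2019) and Holzmüller and Bach (2023).

Ma et al. (2019) showed that sampling can be easier than optimization, and Talwar (2019) showed that either can be NP-hard while the other is easy. Theorem 11 limits how large such separations can be for analytic likelihoods. The examples attaining the limit are polynomial variants of Talwar's idea of placing peaks at the solutions of a hard problem.

Kumar et al. (2026) use parameter estimates to obtain accurate posterior samplers for Gaussian mixtures on data drawn from the model. They point out that duplicated observations have probability zero in that setting. Theorem 11 leaves the data unchanged.

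In statistics, prior-mass conditions go back to Schwartz (1965). The log marginal likelihood is known to lie asymptotically within $O(D\log n)$ of the maximum log-likelihood for regular models (Schwarz, 1978) and for singular analytic ones (Watanabe, 2009). We need a bound of this kind for arbitrary finite data.

Our analytic tools are classical. Lemma 6 is a relative of the Markov brothers' inequality. Lemma 9 uses Blaschke factorization, as in the Remez-type estimates of Nazarov et al. (2003).

Arora et al. (2012) proved that ML estimation is NP-hard for two topics, by a reduction whose gap per document vanishes. Our constant gap comes from the multiterminal cut problem of Dahlhaus et al. (1994).

## 2. Preliminaries and definitions

An instance consists of a size index $m$, written in unary, and observations $X=(x_1,\dots,x_n)$. We write $|X|$ for its total length, and $s(X)$ for $m$ plus the length of the longest observation. The index determines a parameter space $\Theta=\Theta_m$ and a prior $\nu_0$, with density $q_0$ when one exists. Put
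$$L_X(\theta)=\prod_{i=1}^n p(x_i\mid\theta),\qquad L_X^*=\sup_{\Theta}L_X,\qquad R_X(\theta)=\log\frac{L_X^*}{L_X(\theta)} .$$
We call $R_X$ the *regret*. The posterior is $\nu_X\propto e^{-R_X}\nu_0$, with density $q_X$. We consider only instances for which $0<L_X^*<\infty$ and the posterior is defined. Logarithms are natural.

### 2.1. The three tasks

Let $\Delta$ be a prescribed function of the input.

> ML($\Delta$). *Input:* $X$. *Output:* $\theta$ with $R_X(\theta)\le\Delta$.
>
> MAP($\Delta$). *Input:* $X$. *Output:* $\theta$ whose MAP error $\log\sup q_X-\log q_X(\theta)$ is at most $\Delta$.
>
> SAMPLING($\Delta$). *Input:* $X$, and $b$ in unary. *Output:* a draw from a $(\Delta,\delta,1/b)$-approximation of $\nu_X$.

We refer to the constant $\delta$ as the sampler's failure probability. Algorithms for the first two tasks may also be randomized. A task is *crude* if $\Delta=P(s(X))\,n^{1-\gamma}$ for a fixed polynomial $P$ and a fixed $\gamma\in(0,1)$.

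Following Tosh and Dasgupta, MLE denotes ML($1/b$) with $b$ given in unary, and *$\mathcal W_t$-sampling* asks for Wasserstein error $1/b$. A $\mathcal W_t$-sampler solves SAMPLING($0$) for every $\delta>0$.

A *reduction* is a randomized oracle algorithm that makes polynomially many queries of polynomial size. It runs in time polynomial in its input and the answers it receives, and it succeeds with probability at least $2/3$ for every valid oracle. NP-hardness is meant under randomized reductions.

### 2.2. Analytic models

Except in Theorem 5, $\Theta\subset\mathbb R^D$ is closed and convex, contains the origin, and carries the Euclidean distance, with $D\le\mathrm{poly}(m)$. We also assume that $\Theta$ has no needle-like corners. Precisely, there is a known $w\in(0,1]$ with $1/w\le\mathrm{poly}(m)$ such that every $\theta\in\Theta$ has an efficiently computable axis-parallel cube $Q(\theta)$ of side $w$ satisfying
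$$\|y-\theta\|\le1\quad\text{and}\quad B(y,w)\subset\Theta\qquad\text{for all }y\in Q(\theta).$$
Products of lines, half-lines, unit intervals and simplices all qualify. By convexity,
$$B\big(\theta+t(y-\theta),\,tw\big)\subset\Theta\qquad\text{for }y\in Q(\theta),\ 0<t\le1. \tag{1}$$

**Definition 2** *A model is analytic if there is a polynomial $A=A(|X|)\ge1$ such that, for every $X$:*

*(i) $L_X$ extends holomorphically to $\{z\in\mathbb C^D:\mathrm{dist}(z,\Theta)<1/A\}$, and $|L_X|\le e^AL_X^*$ there;*

*(ii) for each $\epsilon\in(0,1]$, some $\theta$ has $R_X(\theta)\le\epsilon$ and $\log(2+\|\theta\|)\le\mathrm{poly}(|X|,1/\epsilon)$.*

Condition (i) permits exponential growth and does not restrict the location of zeros. Without condition (ii), solutions to MLE could not be written down in polynomial time. We never assume that the likelihood can be evaluated efficiently. The following examples are verified in Appendix A.

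**Lemma 3** *The following models are analytic.*

*(a) Any model in which $\Theta$ has polynomial diameter and $L_X$ is a polynomial of degree $\mathrm{poly}(|X|)$.*

*(b) Mixtures of spherical Gaussians with arbitrary weights and means and a common standard deviation $\sigma\ge\sigma_0$, where $\sigma_0>0$ is fixed.*

Part (a) covers discrete latent-variable models parameterized by their probability tables. We use two conditions on priors.

**Definition 4** *A prior is thick if, for all $m$, all $\theta\in\Theta_m$ and all $r\in(0,1]$,*
$$-\log\nu_0(B(\theta,r))\le\mathrm{poly}\big(m,\,1/r,\,\log(2+\|\theta\|)\big).$$
*It is $\kappa$-regular, where $0\le\kappa\le\mathrm{poly}(m)$, if $q_0(\theta)\ge t^\kappa$ whenever $t\le1/2$ and $B(\theta,t)\subset\Theta$.*

By (1), a $\kappa$-regular prior satisfies
$$\nu_0\big(\theta+t(Q(\theta)-\theta)\big)\ge(tw)^{D+\kappa}\qquad\text{for }0<t\le1/2. \tag{2}$$
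So regular priors are thick, and they exist only on bounded spaces. On $\mathbb R^D$, products of Cauchy distributions are thick and Gaussians are not. We write $U=\max(0,\log\sup q_0)$.

### 2.3. Topic modeling

Latent Dirichlet allocation is our running example. The parameter is a $V\times K$ matrix $\Psi$ whose columns, the topics, are distributions over $V$ words. Each document draws topic proportions from a symmetric Dirichlet($\alpha$) distribution, and then draws its words independently from the corresponding mixture of topics. Under the prior, the columns are independent and Dirichlet($\beta$). We fix $\alpha,\beta>0$, set $m=V+K$, and use the first $V-1$ rows as coordinates.

The likelihood is a polynomial whose degree is at most the number of words in the corpus, so the model is analytic. The prior density of a column is $\prod_i\Psi_{ik}^{\beta-1}$ times a constant between $e^{-O(V)}$ and $e^{O(V\log V)}$. Hence the prior is $O(KV)$-regular, and $U=O(KV\log V)$ when $\beta\ge1$.

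Let $\Psi_i$ be the $i$th row of $\Psi$ and $S_i$ its sum. The second moments of the Dirichlet distribution give the probability of a two-word document:
$$p(i,j\mid\Psi)=\frac{\alpha S_iS_j+\langle\Psi_i,\Psi_j\rangle}{K(\alpha K+1)}. \tag{3}$$

## 3. Crude MAP estimation and crude sampling are as hard as ML estimation

### 3.1. The reduction

We begin by isolating what duplication requires. In this subsection, $\Theta$ may be any space with a distance $d$.

**Theorem 5** *Consider a class of instances, a threshold $\epsilon_0=1/\mathrm{poly}(|X|)$, a bound $H=\mathrm{poly}(|X|,1/\epsilon)$, and the following conditions, each required for all $0<\epsilon\le\epsilon_0$.*

*(P) $\nu_0(R_X\le\epsilon/4)\ge e^{-H}$.*

*(S) If $R_X(\theta')\le\epsilon/2$ and $d(\theta,\theta')<1/H$, then $R_X(\theta)\le\epsilon$.*

*(M) $q_0\le e^H$, and some $\theta$ has $R_X(\theta)\le\epsilon/2$ and $q_0(\theta)\ge e^{-H}$.*

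*Fix $\eta>0$. Under (P) and (S), one polynomial-size call to a crude sampler with failure probability $\delta$ solves MLE on this class with failure probability $\delta+\eta$. Under (M), the same holds for crude MAP estimation.*

**Proof** Let $\epsilon=\min(\epsilon_0,1/b)$ and let $Z$ consist of $k$ copies of $X$. Then $R_Z=kR_X$ and $s(Z)=s(X)$. The oracle's error $\Delta=P(s(X))(kn)^{1-\gamma}$ grows like $k^{1-\gamma}$, so a polynomially large $k$ satisfies
$$k\epsilon/4\ \ge\ \Delta+2H+\log(1/\eta).$$

Call the sampler on $Z$ with radius $r\le1/H$, and let $S=\{R_X>\epsilon\}$. By (S), $S^r\subset\{R_X>\epsilon/2\}$. By (P),
$$\nu_Z(S^r)\le\frac{e^{-k\epsilon/2}}{e^{-k\epsilon/4}e^{-H}}\le\eta e^{-\Delta}.$$
The output therefore lies in $S$ with probability at most $\delta+\eta$.

If instead $\theta$ has MAP error at most $\Delta$ on $Z$, then (M) gives $H-kR_X(\theta)\ge-H-k\epsilon/2-\Delta$. Thus $R_X(\theta)\le\epsilon$. ■

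This contains both reductions of Tosh and Dasgupta, once their admissibility constant $\lambda$ is counted as part of the input size. The hypotheses of their Theorem 6 give $|R_X(\theta)-R_X(\theta')|\le n\lambda\,d(\theta,\theta')$ whenever $R_X(\theta')<1/\lambda$ and $d(\theta,\theta')<1/\lambda$. This yields (S), and together with their bound on the mass of balls around the ML solution it yields (P). The hypotheses of their Theorem 3, used at radius $\epsilon/(2n\lambda)$, yield (M).

### 3.2. Removing the promise

**Lemma 6** *For an analytic model, let $\rho=1/(8A^3)$ and $\Lambda=44A^3/w$.*

*(a) If $\theta,y\in\Theta$ and $\|y-\theta\|\le2$, then $|L_X(\theta+z(y-\theta))|\le eL_X^*$ for all complex $z$ with $|z|\le\rho$.*

*(b) The function $e^{-R_X}$ is $\Lambda$-Lipschitz on $\Theta$.*

**Proof** (a) The function $f(z)=L_X(\theta+z(y-\theta))/L_X^*$ is holomorphic and bounded by $e^A$ for $|z|<1/(2A)$. By convexity of $\Theta$, it is bounded by $1$ on $[0,1/(2A))$.

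Substitute $z=-\zeta^2/(2A)$, with $\zeta$ in the half-disc $\{|\zeta|<1,\ \mathrm{Re}\,\zeta>0\}$. There $\log|f|$ is subharmonic and at most $A$, and it is at most $0$ on the vertical diameter. The bounded harmonic function $(4/\pi)\,\mathrm{Re}\arctan\zeta$ equals $0$ on that diameter and $1$ on the arc. The maximum principle, with exceptional points $\pm i$, gives
$$\log|f(z)|\le\frac{4A}{\pi}\,\mathrm{Re}\arctan\zeta\le2A|\zeta|\qquad\text{for }|\zeta|\le1/2 .$$
The right side is at most $1$ when $|\zeta|\le1/(2A)$, that is, when $|z|\le\rho$.

(b) Cauchy's estimate gives $|\nabla L_X(\theta)\cdot(y-\theta)|\le eL_X^*/\rho$ for all $y\in Q(\theta)$. Every vector of length $w$ is a difference of two points of $Q(\theta)$. Hence $\|\nabla L_X(\theta)\|\le2eL_X^*/(\rho w)\le\Lambda L_X^*$. ■

Only a condition on the prior now remains, and we can identify it exactly.

**Theorem 7** *Fix the spaces $\Theta_m$, a prior on each, and $t\ge1$. The following are equivalent.*

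*(i) The prior is thick.*

*(ii) For every analytic model, MLE reduces to crude sampling, for all $P$, $\gamma$ and $0<\delta<1/3$.*

*(iii) For every analytic model, MLE reduces to $\mathcal W_t$-sampling.*

*If the prior is thick and $U\le\mathrm{poly}(m)$, then for every analytic model MLE also reduces to crude MAP estimation.*

**Proof** Assume (i), and let $\epsilon\le1$. If $R_X(\theta')\le1/2$ and $\|\theta-\theta'\|\le\epsilon/(32\Lambda)$, then Lemma 6(b) gives
$$e^{-R_X(\theta)}\ge(1-\epsilon/16)\,e^{-R_X(\theta')},\qquad\text{so}\qquad R_X(\theta)\le R_X(\theta')+\epsilon/8 .$$
This proves (S).

Now take $\theta'$ from Definition 2(ii), with regret at most $\epsilon/8$. The regret is at most $\epsilon/4$ throughout $\Theta\cap B(\theta',\epsilon/(32\Lambda))$, so thickness proves (P). This set has volume at most $2^D$, so it contains a point at which $q_0$ is at least $2^{-D}$ times its prior mass. This proves (M) when $U\le\mathrm{poly}(m)$. Theorem 5 now gives (ii) and the last assertion.

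Next, (ii) implies (iii), because a $\mathcal W_t$-sampler is a crude sampler. That (iii) implies (i) is proved in Appendix B. ■

The counterexample in Appendix B is nonconstructive, since it has to handle an arbitrary prior. For the Gaussian prior there is an explicit one, also proved there.

**Proposition 8** *Consider the analytic model $p(x,y\mid\theta)=(2+y\cos2\pi x\theta)/4$, where $x\in[0,1]$, $y\in\{\pm1\}$ and $\theta\in\mathbb R$. For this model, MLE is NP-hard. Under a standard Gaussian prior, MAP($1/b$) and $\mathcal W_t$-sampling take polynomial time. Under a Cauchy prior, even their crude versions are NP-hard.*

For topic models, Theorem 7 transfers any hardness result for MLE, with no need to inspect its instances. In particular, crude sampling is NP-hard with two topics, and so is crude MAP estimation when $\beta\ge1$. Here we use the NP-hardness of MLE for $K=2$ and every $\alpha>0$ (Arora et al., 2012; Tosh and Dasgupta, 2019, Theorem 1).

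## 4. ML estimation is as hard as crude MAP estimation and crude sampling

We now compare the tasks on a single data set. Lemma 6(b) says little about a point of large regret, whose likelihood is exponentially smaller than the maximum. We therefore need an estimate that scales with the regret.

### 4.1. Random perturbations

**Lemma 9** *Let $f$ be holomorphic near the closed unit disc, with $|f|\le1$ on the disc and $f(0)\ne0$. Put $g=-\log|f|$. If $0<\sigma\le1/16$ and $t$ is uniform on $[\sigma,2\sigma]$, then*
$$\mathbb E\,\big(g(t)-g(0)\big)_+\le\frac{12\,g(0)}{\log(1/\sigma)} .$$

**Proof** Let $u=\sqrt\sigma\le1/4$, and let $a_1,\dots,a_k$ be the zeros of $f$ in $|z|<u$, listed with multiplicity. Write
$$f(z)=F(z)\prod_{i=1}^k\frac{z-a_i}{1-\bar a_iz}.$$
Each factor in the product has modulus one on the unit circle, so $|F|\le1$ on the disc. Thus $h=-\log|F|$ is nonnegative and harmonic in $|z|<u$. Since $g(0)=h(0)+\sum_i\log(1/|a_i|)$, we have
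$$h(0)\le g(0)\qquad\text{and}\qquad k\le\frac{g(0)}{\log(1/u)} .$$
As $t\le2u^2$, Harnack's inequality gives
$$h(t)-h(0)\le\frac{2t}{u-t}\,h(0)\le8u\,g(0)\le\frac{3g(0)}{\log(1/u)},$$
where the last step uses $u\log(1/u)\le1/e$.

The contribution of a zero $a$ to $g(t)-g(0)$ is
$$\log\frac{|a|}{|t-a|}+\log|1-\bar at|\ \le\ \log\Big(1+\frac{2\sigma}{|t-a|}\Big)+\frac1{32}.$$
The right side is nonnegative. Its expectation is largest when $a$ is the midpoint of $[\sigma,2\sigma]$, where it equals
$$\int_0^1\log(1+4/v)\,dv+\tfrac1{32}=5\log5-4\log4+\tfrac1{32}<3 .$$
Adding the contributions of $h$ and of the $k$ zeros gives at most $6g(0)/\log(1/u)$, as claimed. ■

For $\eta\in(0,1]$, set
$$\sigma=2^{-\lceil35/\eta^2\rceil},\qquad\tau=\sigma\rho,\qquad r=\frac{\eta\tau w}{2D}.$$
For fixed $\eta$, both $\tau$ and $r$ are inverse polynomial in $|X|$. Define the random perturbation
$$J(\theta)=\theta+t(y-\theta),$$
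where $t$ is uniform on $[\tau,2\tau]$ and $y$ is independent and uniform on $Q(\theta)$. It depends on the instance only through $m$ and $|X|$.

**Lemma 10** *In an analytic model, the following hold for all $\theta,\theta'\in\Theta$.*

*(a) $\mathbb E\,R_X(J(\theta))\le(1+\eta)R_X(\theta)+\eta$.*

*(b) If $\|\theta-\theta'\|\le r$, then $R_X(J(\theta))\le(1+\eta)R_X(\theta')+\eta$ with probability at least $1-\eta$.*

**Proof** Let $\|\theta-\theta'\|\le r$. We may assume that $R_X(\theta')$ is finite. Put $J'=\theta'+t(y-\theta')$, with the same $t$ and $y$ as in $J(\theta)$, and note that $\|y-\theta'\|\le2$.

For fixed $y$, Lemma 6(a) lets us apply Lemma 9 to $f(z)=L_X(\theta'+\rho z(y-\theta'))/(eL_X^*)$. On $[0,1]$, the function $-\log|f|$ is the regret plus one. Since $\log(1/\sigma)\ge24/\eta^2$, we get
$$\mathbb E\,\big(R_X(J')-R_X(\theta')\big)_+\le\tfrac12\eta^2\big(R_X(\theta')+1\big).$$
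Taking $\theta'=\theta$ proves (a).

By Markov's inequality, $J'$ violates the bound in (b) with probability at most $\eta/2$. Given $t$, the points $J(\theta)$ and $J'$ are uniform on cubes of side $tw$ that differ by the translation $(1-t)(\theta-\theta')$. Their laws are therefore within total variation distance $Dr/(\tau w)=\eta/2$. This proves (b). ■

### 4.2. The reductions

**Theorem 11** *Consider an analytic model with a $\kappa$-regular prior, and let $\eta\in(0,1]$. There is an overhead*
$$\Gamma=O\Big((D+\kappa)\big(\log(A/w)+\eta^{-2}\big)\Big),$$
*with an absolute implied constant, such that the following hold for every data set $X$, every $\Delta\ge0$ and every random parameter $\theta\sim\mu$. Write $\Delta'=(1+\eta)\Delta+\Gamma$, and let $\mu'$ be the law of $J(\theta)$.*

*(a) If $\mu$ is a $(\Delta,\delta,r)$-approximation of $\nu_X$, then $R_X(J(\theta))\le\Delta'$ with probability at least $1-\delta-2\eta$.*

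*(b) Any point of MAP error at most $\Delta$ has regret at most $\Delta+\Gamma+U$.*

*(c) If $R_X(\theta)\le\Delta$ with probability at least $1-\delta$, then $\mu'$ is a $(\Delta',\delta+\eta,0)$-approximation of $\nu_X$. Moreover, $J(\theta)$ has MAP error at most $\Delta'+U$ with probability at least $1-\delta-\eta$.*

*(d) $\mathbb E R_X(\theta)\le\mathrm{KL}(\mu\|\nu_X)+\Gamma$ and $\mathrm{KL}(\mu'\|\nu_X)\le(1+\eta)\,\mathbb E R_X(\theta)+\Gamma$.*

*The statements about MAP error assume $U<\infty$.*

**Proof** Write $R=R_X$. Let $H=(D+\kappa)\log(1/(\tau w^2))+1$ and $\Gamma=5H$. Note that $H\ge\log(1/\eta)$. Put $I=\int e^{-R}d\nu_0$, so that $d\nu_X=I^{-1}e^{-R}d\nu_0$.

Choose $\theta^*$ with $e^{-R(\theta^*)}\ge3/4$. Since $\tau w\le1/(4\Lambda)$, Lemma 6(b) gives $e^{-R}\ge1/2$ on the cube $\theta^*+\tau w(Q(\theta^*)-\theta^*)$. By (1), (2) and regularity,
$$e^{-H}\le I\le1\qquad\text{and}\qquad e^{-H}\le\sup q_0e^{-R}\le e^U. \tag{4}$$
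The density of $J(\theta)$ is at most $(\tau w)^{-D}$, and (1) shows that $B(J(\theta),\tau w)\subset\Theta$. Hence
$$q_0(J(\theta))\ge e^{-H}\qquad\text{and}\qquad\mu'\le e^H\nu_0. \tag{5}$$

(a) Let $u=\Delta+H+\log(1/\eta)$, and let $S$ be the set of points at distance at least $r$ from $\{R\le u\}$. Then $S^r\subset\{R>u\}$, so (4) gives
$$\mu(S)\le e^{\Delta}e^{H-u}+\delta=\eta+\delta .$$
If $\theta\notin S$, then Lemma 10(b) gives $R(J(\theta))\le(1+\eta)u+\eta\le\Delta'$ with probability at least $1-\eta$.

(b) By (4), such a point $\theta$ satisfies $e^{U-R(\theta)}\ge q_0(\theta)e^{-R(\theta)}\ge e^{-H-\Delta}$.

(c) Let $T=\{R\le(1+\eta)\Delta+1\}$. By Lemma 10(b), $\mu'(T)\ge1-\delta-\eta$. By (4) and (5),
$$d\mu'/d\nu_X\le e^{H+R}, \tag{6}$$
which is at most $e^{\Delta'}$ on $T$. This proves the first claim. The same bounds show that the MAP error of $J(\theta)$ is at most $U+H+R(J(\theta))$, which proves the second.

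(d) We have $\mathrm{KL}(\mu\|\nu_X)=\mathrm{KL}(\mu\|\nu_0)+\mathbb E R(\theta)+\log I\ge\mathbb E R(\theta)-H$. The other inequality follows from (6) and Lemma 10(a). ■

These conversions need only finite precision. Suppose we want to preserve a regret bound $u$. Generate $t\in[\tau,2\tau]$ and $y\in Q(\theta)$ accurately enough that $J(\theta)$ moves by at most $e^{-u}/(2\Lambda)$. By Lemma 6(b), the bound increases by at most $\log2$, and the first inequality in (5) still holds. For fixed $\eta$, this takes time polynomial in $|X|$, $u$ and the length of $\theta$.

Because the data are unchanged, Theorem 11 applies to any restricted class of inputs and to any distribution over inputs. Combining it with duplication gives a worst-case equivalence. Call a task *tractable* if a randomized polynomial-time algorithm solves it with a constant failure probability below $1/2$.

**Corollary 12** *For an analytic model with a $\kappa$-regular prior, the following are equivalent.*

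1. *MLE is tractable.*
2. *SAMPLING($\Delta$) is tractable for some $\Delta=O((D+\kappa)\log|X|)$.*
3. *Crude sampling is tractable for some $P$ and $\gamma$.*

*If $U\le\mathrm{poly}(m)$, they are also equivalent to each of the following.*

4. *MAP($\Delta$) is tractable for some $\Delta=U+O((D+\kappa)\log|X|)$.*
5. *Crude MAP estimation is tractable for some $P$ and $\gamma$.*

**Proof** To obtain 2 and 4 from 1, solve MLE with $b=1$, apply Theorem 11(c) with a small constant $\eta$, and round. Statements 2 and 4 imply 3 and 5, respectively, because $\log|X|\le\mathrm{poly}(s(X))\sqrt n$. Finally, regular priors are thick, so the proof of Theorem 7 verifies the conditions of Theorem 5. Hence each of 3 and 5 implies 1. ■

### 4.3. The overhead is optimal

For the uniform prior on $[0,1]^D$, a fixed $\eta$, and data of size $\mathrm{poly}(D)$, the overhead is $\Gamma=O(D\log D)$. The next result, proved in Appendix C, shows that this order cannot be lowered in either direction between estimation and sampling, unless NP = RP.

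**Proposition 13** *There is an analytic model on $[0,1]^D$, with the uniform prior, that has two classes of data sets of size $\mathrm{poly}(D)$ with the following properties. Let $\Delta=\frac12D\log D$.*

*(a) On the first class, the posterior is within total variation distance $2^{-D}$ of the prior, yet ML($\Delta$) and MAP($\Delta$) are NP-hard.*

*(b) On the second class, the all-ones vector is an exact ML and MAP solution, yet SAMPLING($\Delta$) is NP-hard for every $\delta<1$.*

## 5. Application: Topic models

Since the overhead grows only logarithmically with $n$, Theorem 11 preserves a constant gap per observation. This lets us determine the order of the best achievable error.

**Theorem 14** *Fix $K\ge3$ and $\alpha,\beta>0$, and consider corpora of $n\ge V^2$ two-word documents. There is a constant $c>0$ such that ML($cn$), SAMPLING($cn$) and, when $\beta\ge1$, MAP($cn$) are NP-hard for every constant failure probability $\delta<1$. On the same corpora, these tasks are tractable with error $O(n)$.*

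Hardness also persists when the model is correct. The generating matrix below is arbitrary, and we make no claim about matrices drawn from the prior.

**Theorem 15** *Fix rational $\alpha,\beta>0$ and $\delta<1$, and let $K$ be part of the input. Suppose a polynomial-time algorithm has the following property. For every topic matrix $\Psi^\circ$ and every $n$, with probability at least $1/2$ over $n$ independent two-word documents from $p(\cdot\mid\Psi^\circ)$, it performs crude sampling on that corpus with failure probability $\delta$. Then NP = RP. When $\beta\ge1$, the same holds for crude MAP estimation.*

Both theorems are proved in Appendix D.

## Appendix A. Proofs from Section 2

**Proof of Lemma 3** (a) Condition (ii) is immediate. For (i) we use Bernstein's growth estimate: a univariate polynomial of degree $k$ that is bounded by $1$ on $[-1,1]$ has modulus at most $(2|z|+1)^k$ at every $z\in\mathbb C$.

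Let $z\in\mathbb C^D$ be within distance $1$ of some $\theta\in\Theta$. Rescale $Q(\theta)$ to $[-1,1]^D$. Each coordinate of $z$ then has modulus at most $4/w$. Applying the estimate one coordinate at a time gives $|L_X(z)|\le(9/w)^{kD}L_X^*$, where $k$ is the degree of $L_X$.

(b) Let $m$ bound the dimension and the number of components, and use $\sigma-\sigma_0$ as a coordinate. A complex perturbation of sufficiently small constant size keeps $|\sigma|\ge\sigma_0/2$ and $|\phi|\le\pi/8$, where $\phi=\arg\sigma$. Write an observation minus a perturbed mean as $a-iv$, with $a$ and $v$ real vectors. Then
$$\mathrm{Re}\,\frac{(a-iv)\cdot(a-iv)}{\sigma^2}=\frac{(\|a\|^2-\|v\|^2)\cos2\phi-2a\cdot v\,\sin2\phi}{|\sigma|^2}\ge-\frac{\sqrt2\,\|v\|^2}{|\sigma|^2}.$$
So each factor of $L_X$ has modulus at most $e^{\mathrm{poly}(m)}$.

Let $B=\max(\sigma_0,\max_i\|x_i\|)$. Taking all means to be zero and $\sigma=B$ shows that $L_X^*\ge e^{-\mathrm{poly}(|X|)}$, which proves (i). Projecting the means onto the ball of radius $B$, and then replacing $\sigma$ by $\min(\sigma,2B)$, does not decrease the likelihood. This proves (ii). ■

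## Appendix B. Proofs from Section 3

### B.1. Proof of Theorem 7: thickness is necessary

Suppose the prior is not thick. Then for every $j\ge1$ there are $m_j$, $\theta_j\in\Theta_{m_j}$ and $r_j\in(0,1]$ such that the ball $B_j=B(\theta_j,r_j)$ satisfies
$$\nu_0(B_j)\le\exp(-s_j^{\,j}),\qquad\text{where }s_j=\big\lceil j+m_j+1/r_j+\log(2+\|\theta_j\|)\big\rceil .$$
We hide a peak of the likelihood inside each $B_j$.

*The model.* Write $w=w(m_j)$ and $a_j=r_jw/(2j)\ge1/\mathrm{poly}(s_j)$. The space $\Theta_{m_j}$ contains a segment of length $w/2$ starting at $\theta_j$. On it, choose $j$ candidate points spaced $a_j$ apart, all within $r_j/2$ of $\theta_j$. Let $v_j$ be a uniformly random candidate, chosen independently for each $j$. Define
$$h_j(\theta)=\exp\big(-4s_j\|\theta-v_j\|^2/a_j^2\big)$$
when $m=m_j$, and $h_j=0$ for other $m$. Then $h_j\le e^{-s_j}$ outside $B(v_j,a_j/2)$, and in particular outside $B_j$.

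The observations are pairs $(j,y)$ with $y=\pm1$, padded to length $\Theta(s_j)$, and
$$p(j,y\mid\theta)=2^{-j-1}\big(1+y\,h_j(\theta)/2\big).$$

This model is analytic for every choice of the $v_j$. Within an inverse-polynomial complex distance of $\Theta$, every $h_j$ that occurs in $X$ has modulus at most $2$, so $|L_X|\le4^nL_X^*$. Outside a ball about the origin of radius $e^{\mathrm{poly}(|X|,1/\epsilon)}$, these $h_j$ are all at most $\epsilon/(4n)$. Moving a point radially to the boundary of that ball changes its regret by at most $\epsilon/4$, which gives Definition 2(ii).

*The oracle.* The oracle draws from the exact posterior and rounds the draw to a rational point of $\Theta$ within $1/b$. The rounding rule is fixed and does not depend on the $v_j$. This is a valid $\mathcal W_t$-sampler.

*No reduction succeeds.* Fix a candidate reduction. Run it on the single observation $(j,+1)$, with $m=m_j$ and $b=4$. A correct answer must lie in $B(v_j,a_j/2)$, since elsewhere the regret is at least $\log(3/2)-\log(1+e^{-s_j}/2)>1/4$. These balls are disjoint for different candidates.

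The reduction makes at most $T=\mathrm{poly}(s_j)$ queries, each with at most $T$ observations. Fix all $v_i$ with $i\ne j$, and compare two values of $v_j$. Only queries with $m=m_j$ are affected.

The likelihood of such a query varies over $\Theta$ by a factor of at most $3^T$. So both posteriors give $B_j$ mass at most $3^T\exp(-s_j^{\,j})$. Outside $B_j$, the two likelihoods agree within a factor of $\exp(Te^{-s_j})$. The two output distributions of the reduction are therefore within total variation distance
$$T\big(2\cdot3^T\exp(-s_j^{\,j})+2Te^{-s_j}\big),$$
which tends to $0$ as $j\to\infty$.

For large $j$, then, at most one of the $j$ candidates allows success probability $2/3$. Over the choice of the model, the reduction is correct with probability at most $1/j$ for all large $j$, and hence with probability zero. There are countably many reductions, so almost every choice of the model defeats them all. ■

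### B.2. Proof of Proposition 8

On the strip $|\mathrm{Im}\,\theta|\le1/5$ we have $|L_X|\le1\le4^nL_X^*$. For rational data, the product of the denominators is a period of $L_X$. So the model is analytic.

The log-likelihood is $2\pi n$-Lipschitz and varies by at most $n\log3$, so $q_X\le3^nq_0$. Under the Gaussian prior, we may therefore truncate to an interval of length $\mathrm{poly}(n,b)$ and solve both Bayesian tasks on a grid of polynomial size.

For hardness we encode Max-Cut by Chinese remaindering, in the spirit of Plaisted (1984). Given a graph with $M$ edges, assign distinct primes $P_i$ to its vertices. Include the observation $(|1/P_i-1/P_j|,-1)$ for each edge $ij$, and $W=16M^2$ copies of $(2/P_i,+1)$ for each vertex $i$. With $\omega_i=\theta/P_i\bmod1$, the log-likelihood is a constant plus
$$F=\sum_{ij}\log\big(2-\cos2\pi(\omega_i-\omega_j)\big)+W\sum_i\log\frac{2+\cos4\pi\omega_i}{3}.$$
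Round each $\omega_i$ to the nearer of $0$ and $1/2$ on the circle, moving it a distance $d_i\le1/4$. If the resulting cut has size $k$, then
$$F\le k\log3+\sum_i\big(2\pi\deg(i)\,d_i-10Wd_i^2\big)\le k\log3+\frac{4M^2}{W}=k\log3+\frac14 .$$

Conversely, some integer $\theta$ places every $\omega_i$ within $1/P_i$ of the value prescribed by a maximum cut, of size $k^*$. If the primes exceed a suitable polynomial, then $\sup F\ge k^*\log3-1/4$. Any point of regret at most $1/4$ therefore rounds to a maximum cut.

The statement about the Cauchy prior follows from Theorem 7. ■

## Appendix C. Proofs from Section 4

**Proof of Proposition 13** Let $\ell=D-1$ be large, and index the coordinates by $0,\dots,\ell$. Let $\varphi$ be a 3-CNF formula on variables $1,\dots,\ell$, with at most $8\ell^3$ clauses. For a literal $l$ on variable $i$, let $l(\theta)$ be $\theta_i$ or $1-\theta_i$ according to its sign. With $k=\ell^2$, put
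$$F(\theta)=\prod_{i=1}^{\ell}(2\theta_i-1)^{2k}\prod_{C\in\varphi}\Big(1-\prod_{l\in C}\big(1-l(\theta)\big)\Big)^k\in[0,1].$$
Let $S$ be the set of points whose rounding violates $\varphi$. We use three facts.

- The first product gives $\int F\le(2k+1)^{-\ell}\le\ell^{-2\ell}$.
- On $S^{1/6}$, all literals of some clause are at most $2/3$. So $F\le(26/27)^k\le\ell^{-7\ell}$ there.
- At a satisfying assignment, $F=1$. Within $\ell^{-6}$ of it in each of the coordinates $1,\dots,\ell$, we have $F\ge1-12/\ell\ge1/2$. So $\int F\ge\ell^{-6\ell}/2$ if $\varphi$ is satisfiable.

Define two polynomials with values in $[0,1]$:
$$F_1=\frac{\ell^{-\ell}+F}{2},\qquad F_2=\theta_0\prod_{i=1}^{\ell}\theta_i^{\ell^7}+(1-\theta_0)F .$$
An observation consists of a uniformly random pair $(\varphi,c)$, with $c\in\{1,2\}$, and a bit that equals $1$ with probability $F_c(\theta)$. This model is analytic by Lemma 3. Class $c$ consists of the data sets with a single observation $(\varphi,c,1)$.

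(a) The posterior is a mixture that gives the uniform distribution weight at least $1-\ell^{-\ell}$. If $\varphi$ is satisfiable, then $\sup F_1\ge1/2$, while $F_1\le\ell^{-\ell}$ on $S$. Points of $S$ thus have regret at least $\ell\log\ell-\log2>\Delta$. Any solution of ML($\Delta$), which here coincides with MAP($\Delta$), rounds to a satisfying assignment.

(b) The function $F_2$ equals $1$ at the all-ones vector. If $\varphi$ is satisfiable, then
$$\nu_X(S^{1/6})\le\frac{\ell^{-7\ell}}{\ell^{-6\ell}/4}=4\ell^{-\ell}.$$
A $(\Delta,\delta,1/6)$-approximation of $\nu_X$ therefore gives $S$ mass at most $\delta+o(1)$. So a draw from it rounds to a satisfying assignment with constant probability. ■

## Appendix D. Proofs from Section 5

### D.1. Proof of Theorem 14

*The objective.* Let $f_i$ be the relative frequency of word $i$ in the corpus. Put $\pi_i=S_i/K$ and $u_i=\Psi_i/S_i$, choosing any distribution for $u_i$ if $S_i=0$. Then $\pi$ is a distribution over words, each $u_i$ is a distribution over topics, and $\sum_i\pi_iu_{ik}=1/K$ for every $k$.

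By (3), the negative log-likelihood is a constant plus
$$\Phi(\Psi)=2n\,\mathrm{KL}(f\|\pi)+\sum_{(i,j)\in X}\phi(\langle u_i,u_j\rangle),\qquad\text{where }\phi(x)=\log\frac{\alpha+1}{\alpha+x}.$$
Write $\lambda=\phi(0)$. On $[0,1]$, the function $\phi$ is $(1/\alpha)$-Lipschitz and satisfies $(1-x)/(\alpha+1)\le\phi(x)\le\lambda$.

Setting every topic equal to $f$ gives regret at most $\lambda n$. For $n\ge V^2$ and fixed $\eta$, we have $\Gamma=O(V\log n)=o(n)$, and likewise $U=o(n)$ when $\beta\ge1$. The upper bounds now follow from Theorem 11(c).

*A labeling problem.* Håstad (2001) proved that it is NP-hard to approximate Max-Cut within any ratio above $16/17$. Let $G$ be an instance with $g$ edges, possibly parallel, and no isolated vertices. Its maximum cut has size $k^*\ge g/2$, so it is NP-hard to find a cut of size at least $k^*-g/40$.

We build a multigraph with terminals $a_1,\dots,a_K$, in which every other vertex has a list of two labels.

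- Each vertex of $G$ has list $\{1,2\}$.
- For each edge of $G$ and each of its two orientations $(v,v')$, add a path $v,x,y,v'$. The vertices $x$ and $y$ are new and have lists $\{1,3\}$ and $\{2,3\}$.
- Join each nonterminal vertex $z$ to each of the two terminals named in its list by $d_z$ parallel edges, where $d_z$ is the number of path edges at $z$.

There are $6g$ path edges and $24g$ terminal edges. The *cost* of a labeling is the number of edges whose endpoints have different labels.

Consider labelings that give $a_k$ the label $k$. Moving a vertex $z$ into its list saves $d_z$ terminal edges and cuts at most $d_z$ more path edges, so we may assume that all lists are respected. The terminal edges then cost $12g$. With the best choice of $x$ and $y$, a path costs $1$ if $(v,v')$ is labeled $(1,2)$, and $2$ otherwise. Hence the minimum cost is $c^*=16g-k^*$, and any labeling of cost $c'$ efficiently yields a cut of $G$ of size at least $16g-c'$.

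*The corpus.* Take $K$ copies of this multigraph that share their terminals, and shift the labels in the lists of the $h$th copy cyclically by $h$. The union has $M=30Kg$ edges, and its vertices form the vocabulary. Let $C=\lceil(\alpha+1)/\alpha\rceil$, and fix an integer
$$W>\max\{4(1+2C),\ 8\lambda(\alpha+1),\ 2\lambda K\}.$$
The corpus contains:

1. one document $(i,j)$ for each edge $ij$;
2. $C\deg(i)$ documents $(i,i)$ for each word $i$;
3. $WM$ further documents $(a_k,a_k)$ for each $k$.

Thus $n=(1+2C+KW)M$.

*A good topic matrix.* Label the copies by the cyclic shifts of an optimal labeling. By symmetry, the words of each label have total frequency $1/K$. We may therefore take $\pi=f$ and let $u_i$ be the point mass on the label of $i$. This shows that $\inf\Phi\le\lambda Kc^*\le\lambda M$.

*Decoding.* Suppose $\Psi$ has regret at most $\lambda Kg/40$, so that $\Phi(\Psi)\le2\lambda M$. Let $\chi(i)$ be the index of a largest coordinate of $u_i$, and let $\xi_i=1-u_{i\chi(i)}$. Then
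$$\|u_i\|^2\le1-\xi_i\qquad\text{and}\qquad\big|\langle u_i,u_j\rangle-\mathbf 1[\chi(i)=\chi(j)]\big|\le\xi_i+\xi_j .$$
Documents of the first kind contribute at least $\lambda\,\mathrm{cost}(\chi)-\sum_i\deg(i)\xi_i/\alpha$ to $\Phi$. Those of the second kind contribute at least $\sum_i\deg(i)\xi_i/\alpha$. With $\xi=\sum_k\xi_{a_k}$, we obtain
$$\Phi(\Psi)\ge\lambda\,\mathrm{cost}(\chi)+2n\,\mathrm{KL}(f\|\pi)+\frac{WM\xi}{\alpha+1}. \tag{7}$$
The choice of $W$ forces $\xi<1/4$.

Suppose that no terminal receives some label $l$. Each terminal has frequency at most $1/K$, and the other words have total frequency at most $(1+2C)/(KW)$. So
$$\sum_if_iu_{il}\le\frac{\xi}{K}+\frac{1+2C}{KW}\le\frac1{2K},\qquad\text{whereas}\qquad\sum_i\pi_iu_{il}=\frac1K .$$
Pinsker's inequality then gives $2n\,\mathrm{KL}(f\|\pi)\ge n/K^2\ge WM/K>2\lambda M$, a contradiction.

The terminals thus have distinct labels, and after permuting the topics we have $\chi(a_k)=k$. By (7), $\mathrm{cost}(\chi)\le K(c^*+g/40)$. One of the $K$ copies therefore yields a cut of size at least $k^*-g/40$.

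*Conclusion.* We have shown that ML($c_0n$) is NP-hard for $c_0=\lambda/(1200(1+2C+KW))$. Repeating the corpus multiplies $n$ and the regret by the same factor, so we may assume $n\ge V^2$.

Take $c=c_0/3$ and $\eta=(1-\delta)/4$. For large $n$, parts (a) and (b) of Theorem 11 turn a solution of SAMPLING($cn$) or MAP($cn$) into a solution of ML($c_0n$) with constant probability. The size of a cut can be checked, so a polynomial-time algorithm for any of the three tasks gives NP = RP. ■

### D.2. Proof of Theorem 15

We use the familiar connection between nonnegative factorizations and clique covers. Colbourn (1984) proved that it is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles.

Let $G$ be a tripartite graph with $V$ vertices and $3K$ edges. Define a symmetric matrix $B$ by setting $B_{ii}=\deg(i)/18$, $B_{ij}=1/9$ for edges $ij$, and $B_{ij}=0$ otherwise. Its row sums are $\deg(i)/6$, and these add up to $K$. Therefore
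$$p^\circ(i,j)=\frac{\alpha\deg(i)\deg(j)/36+B_{ij}}{K(\alpha K+1)}$$
is a probability distribution, which we can sample knowing only $G$.

Suppose that $G$ has a partition into triangles. Let the columns of $\Psi^\circ$ be the uniform distributions on these triangles. Then $\Psi^\circ\Psi^{\circ\top}=B$, so $p^\circ=p(\cdot\mid\Psi^\circ)$ by (3).

Draw $n$ documents from $p^\circ$, and let $\hat p$ be their empirical distribution. We have $\mathbb E\,\mathrm{KL}(\hat p\|p^\circ)\le\mathbb E\,\chi^2(\hat p\|p^\circ)\le V^2/n$. So with probability at least $1/4$, the algorithm's guarantee applies to the corpus and also $\mathrm{KL}(\hat p\|p^\circ)\le4V^2/n$.

In that case, Theorem 11 with $\eta=(1-\delta)/4$ produces, with constant probability, a matrix $\Psi$ of regret at most $\mathrm{poly}(V,K)\,n^{1-\gamma}$. This matrix satisfies
$$\mathrm{KL}\big(\hat p\,\|\,p(\cdot\mid\Psi)\big)\le\mathrm{KL}(\hat p\|p^\circ)+R_X(\Psi)/n\le\mathrm{poly}(V,K)\,n^{-\gamma}.$$
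By Pinsker's inequality, a polynomially large $n$ brings $p(\cdot\mid\Psi)$ within any prescribed inverse-polynomial distance of $p^\circ$. Equation (3) can be inverted:
$$S_i=K\sum_jp(i,j\mid\Psi),\qquad\langle\Psi_i,\Psi_j\rangle=K(\alpha K+1)\,p(i,j\mid\Psi)-\alpha S_iS_j .$$
We can thus ensure that $\Psi\Psi^\top$ is entrywise within $\zeta^2$ of $B$, where $\zeta=1/(20K)$.

Let $T_k=\{i:\Psi_{ik}>\zeta\}$. Distinct nonadjacent vertices $i,j$ satisfy $\Psi_{ik}\Psi_{jk}\le\zeta^2$. So each $T_k$ is a clique, and it has at most three vertices because $G$ is tripartite.

For an edge $ij$, we have $\sum_k\Psi_{ik}\Psi_{jk}\ge1/9-\zeta^2>K\zeta$. Some term exceeds $\zeta$, and the corresponding $T_k$ contains both $i$ and $j$. The $K$ cliques therefore cover all $3K$ edges, so they form a partition into triangles.

We accept exactly when the sets $T_k$ form such a partition. This happens with constant probability if a partition exists, and never otherwise. Hence NP = RP. ■
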